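# An Explicit Margin Bound for Complete Probabilistic Verification of Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic verifiers for neural networks refine bounds on probabilities until a specification is proved or refuted. The branch and bound verifier of Boetius, Leue and Sutter is complete provided that the specification does not hold with equality and that all satisfaction boundaries have probability zero. Its guarantee includes no running time. We remove both conditions and bound the running time for piecewise-linear networks under a class of input distributions that contains truncated Gaussians, Laplace distributions, their mixtures, and Bayesian networks built from them. Our main result is a margin bound: a violated specification is violated by an explicit amount that depends only on the size of the problem. Ties can therefore be certified from numerical bounds alone. Exact verification lies in EXPSPACE, and in the counting hierarchy when dimension, depth, degree and specification length are bounded. The proof rests on a singly exponential bound for the precision needed to distinguish a value of an E-function from zero.

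## 1. Introduction

Many requirements on a neural network concern its behaviour on random inputs. For example, a classifier $\mathsf{net}$ satisfies demographic parity at level $\gamma$ if

$$\frac{\mathbb P[\mathsf{net}(\mathbf x)=\texttt{yes}\mid \mathbf x\text{ in group }1]}{\mathbb P[\mathsf{net}(\mathbf x)=\texttt{yes}\mid \mathbf x\text{ in group }2]}-\gamma\ \ge\ 0. \tag{1}$$

The algorithm PV of Boetius et al. (2025) encloses the left-hand side in shrinking intervals $[\ell,u]$. It accepts when $\ell\ge0$ and rejects when $u<0$. At a *tie*, where the left-hand side is zero, neither needs to happen. Ties arise naturally: every satisfied instance of an equality specification is one. Near a tie, convergence alone does not say how long the verifier must run.

Boetius et al. exclude ties by assumption and suggest subtracting a small $\varepsilon>0$ from the specification. At a tie, this changes the answer. We show that one can instead accept as soon as $\ell>-\delta$, for an explicit $\delta>0$, without ever changing the answer. Our contributions are

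- a margin bound for probabilistic verification problems (Theorem 5.1),
- a lower bound for non-zero values of E-functions that is uniform in the function (Theorem 5.2),
- a sound and complete verifier that needs neither non-degeneracy condition and has a worst-case running time bound (Theorem 5.5), and
- upper bounds on the complexity of exact verification (Theorem 5.6).

Our class of problems is narrower than that of Boetius et al. It excludes smooth activations and untruncated Gaussians.

## 2. Related Work

**Table 1.** Behaviour of sound verifiers at ties.

| Approach | Input distributions | Decides ties |
|---|---|---|
| Albarghouthi et al. (2017); Boetius et al. (2025) | computable box probabilities | not in general |
| Wang & Tsiotras (2025) | general | given exact comparison of polyhedral probabilities |
| Morettin et al. (2024); exact method of Kofnov et al. (2025) | piecewise polynomial densities | yes |
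| This paper | exp-polyhedral (Definition 3.2) | yes, within an explicit time bound |

The closest result is the completeness theorem of Boetius et al. (2025, Theorem 5.5). Li et al. (2026) prove that their refinement reaches any prescribed positive tolerance. Wang & Tsiotras (2025) branch on neurons and prove completeness for ReLU networks, treating probabilities of polyhedra as exactly available. Their implementation estimates these by sampling. For piecewise polynomial densities the probabilities are rational, so exact integration suffices. For Gaussian noise, Bhusal et al. (2025) verify differential privacy at all parameters except the critical ones.

Stopping a numerical computation by means of a separation bound is standard for algebraic numbers (Burnikel et al., 2000). Our numbers are values of E-functions, whose connection with exponential integrals is well known (see Fresán & Jossen, 2021). Adamczewski & Rivoal (2018), building on André (2000) and Beukers (2006), give an algorithm that can decide whether such a value is zero. Together with Appendix A, it would already decide ties. Our contribution is the margin and the resulting complexity bounds.

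Fischler & Rivoal (2023) bound non-zero linear forms in the values of *fixed* E-functions. They remark that their constants are effective in principle, but do not compute them. In verification the function changes with the network, so this dependence is what we need. Our proof follows the Siegel–Shidlovskii method (Shidlovskii, 1989). It uses the Wronskian argument of Bertrand & Beukers (1985), which was made explicit for general equations by Bertrand et al. (2004). Bostan et al. (2021) use a similar argument to bound the degrees of factors of differential operators. We obtain a single exponential by using André's structure theorem, and by using the minimal operator only for an initial segment of a Taylor expansion.

## 3. Preliminaries and Problem Statement

**Notation.** We write $\partial=d/dz$ and $k^{\underline j}=k(k-1)\cdots(k-j+1)$. An operator $\sum l_{a,j}z^a\partial^j$ has *order* $\max j$ and *degree* $\max a$. All constants hidden in $O(\cdot)$ are absolute and effective.

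**Definition 3.1 (Piecewise-Linear Circuit).** A piecewise-linear circuit is an acyclic circuit whose gates are affine functions with rational coefficients and tests $(x_1,x_2,x_3)\mapsto(x_2\text{ if }x_1\ge0,\text{ else }x_3)$.

This covers ReLU, leaky ReLU, max pooling and threshold units.

**Definition 3.2 (Exp-Polyhedral Density).** A density on $\mathbb R^d$ is exp-polyhedral if it is a positive multiple of a finite sum

$$\varphi(y)=\sum_j \mathbf 1_{Q_j}(y)\,r_j(y)\,e^{q_j(y)},$$

where the $Q_j$ are rational polyhedra and $r_j,q_j\in\mathbb Q[y]$. For every non-zero $w$ in the recession cone of $Q_j$, we require $q_j(y+w)-q_j(y)$ to be a negative constant. For bounded $Q_j$ this requirement is vacuous.

### 3.1. Probabilistic Verification of Neural Networks

Following Boetius et al. (2025), the task is to decide whether

$$f_{\rm Sat}(p_1,\dots,p_v)\ge0,\qquad p_i=\mathbb P\big[g^{(i)}_{\rm Sat}(\mathbf x^{(i)},\mathsf{net}(\mathbf x^{(i)}))\ge0\big]. \tag{2}$$

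A verifier is *sound* if its answers are correct and *complete* if it always answers. Write $p=(p_1,\dots,p_v)$. The completeness theorem for PV assumes

$$f_{\rm Sat}(p)\neq0\qquad\text{and}\qquad \mathbb P\big[g^{(i)}_{\rm Sat}(\mathbf x^{(i)},\mathsf{net}(\mathbf x^{(i)}))=0\big]=0\ \text{ for all } i. \tag{3}$$

**Definition 3.3 (Exp-Polyhedral Problem).** Problem (2) is exp-polyhedral if

- $\mathsf{net}$ and all $g^{(i)}_{\rm Sat}$ are piecewise-linear circuits,
- $\mathbf x^{(i)}=T_i(y)$, where $T_i$ is a piecewise-linear circuit and $y\in\mathbb R^d$ has an exp-polyhedral density given by $\varphi_i$, and
- $f_{\rm Sat}$ is a formula in $+,-,\times,/,\min,\max$ and rational constants that does not divide by zero at $p$.

Let $\Gamma_i$ be the circuit $y\mapsto g^{(i)}_{\rm Sat}(T_i(y),\mathsf{net}(T_i(y)))$. We measure a problem by three integers, each at least $2$:

- $b$ bounds the bit length of the numerator and denominator of every constant,
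- $\sigma$ bounds the total number of gates and constants, and
- $\kappa$ bounds $d$, the depths of the $\Gamma_i$, the degrees of the $r_j$ and $q_j$, and the number of nodes of $f_{\rm Sat}$.

Degrees are written in unary, so all three parameters are bounded by the input length. Complexity statements refer to well-formed inputs.

### 3.2. E-Functions

A series $F=\sum_k c_kz^k/k!$ with $c_k\in\mathbb Q$ is an *E-function* if a non-zero operator with coefficients in $\mathbb Q[z]$ annihilates it and, for some $H$ and all $k$,

$$|c_k|\le H^{k+1},\qquad c_0,\dots,c_k\text{ have a common denominator}\le H^{k+1}. \tag{4}$$

We call the formal expressions

$$z^\alpha\sum_{k\ge0}u_k(\log z)z^k\qquad\text{and}\qquad e^{\lambda z}z^\alpha\sum_{k\ge0}u_k(\log z)z^{-k}$$

*pure series* at $0$ and at $\infty$, respectively. Here $\lambda\in\mathbb C$, the $u_k$ are complex polynomials of bounded degree, $u_0\ne0$, and $\alpha\in\mathbb Q$ is the *exponent*.

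**Theorem 3.4 (André, 2000, Theorems 4.2 and 4.3).** *The operator of minimal order annihilating a non-zero E-function has a basis of holomorphic solutions at every $\xi\in\mathbb C\setminus\{0\}$. It has a basis of pure series solutions at $0$, and another at $\infty$.*

André states this for a left multiple of the minimal operator. The three properties pass to right factors.

## 4. Algorithm

Our verifier MarginPV keeps the outer loop of PV and changes its acceptance test. With the absolute integer constant $c$ of Theorem 5.1, put

$$\tau=2^{\,b\,\sigma^{\kappa^c}},\qquad \delta=2^{-\tau}. \tag{5}$$

**Algorithm 1 (MarginPV).**

1. For each $i$, compute cube sums $A_i,Z_i$ with $p_i=A_i/Z_i$ (Section 4.1).
2. For $t=1,2,\dots$:
   - Enclose every $A_i$ and $Z_i$ using (7).
   - Enclose $f_{\rm Sat}(A_1/Z_1,\dots,A_v/Z_v)$ in $[\ell,u]$ by interval arithmetic. If the enclosure of a divisor contains $0$, go to the next $t$.
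   - If $\ell>-\delta$, return `Satisfied`.
   - If $u<0$, return `Violated`.

### 4.1. Bounding Probabilities

**Splitting.** We branch on the tests of $\Gamma_i$ and on the sign of its output, much as Wang & Tsiotras (2025) do. Branches on which the output vanishes identically count as satisfied. Triangulating the branches expresses $A_i=\int_{\Gamma_i\ge0}\varphi_i$ and $Z_i=\int\varphi_i$ as *cube sums*. These are expressions $F(1)$, where

$$F(z)=\sum_{j=1}^J\int_{[0,1]^d}r_j(s)\,e^{zq_j(s)}\,ds,\qquad r_j,q_j\in\mathbb Q[s]. \tag{6}$$

Appendix A gives the construction.

**Updating Bounds.** The coefficients $c_k=F^{(k)}(0)=\sum_j\int r_jq_j^k$ are rational. Let $\|\cdot\|$ denote the sum of the absolute values of the coefficients. Let $R$ and $B$ be the least positive integers with $R\ge\sum_j\|r_j\|$ and $B\ge\max_j\|q_j\|$. Then $|c_k|\le RB^k$, so

$$\Big|F(1)-\sum_{k<t}\frac{c_k}{k!}\Big|\le R\,3^B\,\frac{B^t}{t!}. \tag{7}$$

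### 4.2. Input Spaces and Input Distributions

With rational parameters, Definition 3.2 includes uniform distributions and correlated Gaussians restricted to polytopes. It also includes exponential and Laplace distributions, and Beta and Gamma distributions with integer shapes.

Products of exp-polyhedral densities are exp-polyhedral, and the circuits $T_i$ can turn a uniform coordinate into a finite random choice. Definition 3.3 therefore covers categorical variables and mixtures with rational weights. It also covers Bayesian networks in which each node is a piecewise-linear function of its parents and independent exp-polyhedral noise.

## 5. Theoretical Analysis

We first state the margin bound, which gives soundness, and then turn to completeness. None of the results assumes (3). The proofs are in the appendices.

**Theorem 5.1 (Margin).** *There is an absolute, effective constant $c$ such that every exp-polyhedral problem satisfies*

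$$f_{\rm Sat}(p)=0\qquad\text{or}\qquad \delta\le|f_{\rm Sat}(p)|\le1/\delta,$$

*where $\delta$ is given by (5).*

The main ingredient is the following bound. The operator in it need not be minimal and may be singular at $z=1$.

**Theorem 5.2 (Values of E-Functions).** *There is an absolute, effective constant $c'$ with the following property. Let $m,H\ge2$ be integers and let $F$ satisfy (4). Suppose that $LF=0$ for a non-zero operator $L$ of order and degree at most $m$, with integer coefficients of absolute value at most $H$. Then*

$$F(1)=0\qquad\text{or}\qquad |F(1)|\ge\exp\big(-H^{m^{c'}}\big).$$

**Corollary 5.3 (Soundness).** *For an exp-polyhedral problem, any valid lower bound $\ell>-\delta$ on $f_{\rm Sat}(p)$ proves (2). In particular, MarginPV is sound.*

The corollary does not depend on how $\ell$ is obtained. Every verifier whose bounds converge to $f_{\rm Sat}(p)$ becomes complete under the new acceptance test. This includes PV itself whenever its bounds converge. The bounds of Section 4.1 always converge, at a known rate.

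**Lemma 5.4 (Converging Bounds).** *For $t\ge6\tau$, the enclosures of $A_i$ and $Z_i$ have width at most $2^{3\tau-t}$.*

**Theorem 5.5 (Completeness).** *MarginPV decides every exp-polyhedral problem within $(4\kappa+9)\tau$ iterations and $\tau^{O(\kappa)}$ bit operations.*

For fixed $\sigma$ and $\kappa$, the time is $2^{O(b)}$, which is polynomial in the numerators and denominators of the constants. Division by zero can also be detected: for each divisor $h$, innermost first, verify $\min(h,-h)\ge0$.

**Theorem 5.6 (Complexity).** *Exp-polyhedral problems can be decided in space $b^{O(1)}\sigma^{\kappa^{O(1)}}$, and hence in EXPSPACE. For fixed $\kappa$, with arbitrary network width and binary constants, they can be decided in the counting hierarchy, and hence in PSPACE.*

For comparison, counting the violations of a network is #P-hard (Marzari et al., 2023).

## 6. Examples

We report no experiments. The following examples show what the margin bound is needed for and how far it can be improved.

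**A Gaussian Tie.** Let $x_0$ be standard normal, truncated to $[0,1]$. Let $x_1,x_2,x_3$ be uniform on $[0,1]$, with all four variables independent. For $k=1,2,3$, put

$$p_k=\mathbb P[x_0-\max(x_1,\dots,x_k)\ge0]=\mathbb E[x_0^k].$$

Integrating the derivative of $x(1-x)e^{-x^2/2}$ over $[0,1]$ gives $1-2p_1-p_2+p_3=0$. The specification $1-2p_1-p_2+p_3\ge0$ thus falls outside (3). MarginPV certifies it from numerical bounds, without finding the identity.

**Box Probabilities Do Not Suffice.** Let $p=\mathbb P[x_1-x_2\ge0]$ on $[0,1]^2$. Consider an algorithm that, like PV, sees the distribution only through probabilities of boxes, and that is sound for all bounded densities. Run it on the uniform distribution.

The coordinates of $N$ queried boxes cut $[0,1]$ into at most $4N+1$ intervals $I_k$. Moving the mass of every square $I_k^2$ to one side of the diagonal changes no answer to a query. It changes $p$ to $\frac12\pm\frac12\sum_k|I_k|^2$. By Cauchy–Schwarz, the bounds on $p$ are therefore at least $1/(4N+1)$ apart. The algorithm never decides $p\ge\frac12$, whatever its splitting heuristic.

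**The Dependence on $b$ Is Optimal.** Let $h=2^{b-1}$, let $x$ be standard normal truncated to $[0,h+1]$, and let $f_{\rm Sat}=-\mathbb P[x\ge h]$. The specification is violated by at most $e^{(1-h^2)/2}$. For fixed, sufficiently large $\sigma$ and $\kappa$, the smallest non-zero margin therefore satisfies $\log\log(1/|f_{\rm Sat}(p)|)=\Theta(b)$.

## 7. Conclusion

For exp-polyhedral problems, a margin bound replaces the non-degeneracy conditions (3) and gives a running time guarantee. The bound is far too small for certifying ties in practice. We have not computed the constant $c$, and we do not know whether the dependence on $\sigma$ and $\kappa$ is necessary. Untruncated Gaussians introduce $\pi$ and solid angles, to which Theorem 5.2 is not known to apply. We leave them and smooth activations open.

## References

- Adamczewski, B. and Rivoal, T. Exceptional values of E-functions at algebraic points. *Bull. London Math. Soc.*, 2018.
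- Albarghouthi, A., D'Antoni, L., Drews, S. and Nori, A. FairSquare: probabilistic verification of program fairness. *OOPSLA*, 2017.
- Allender, E., Bürgisser, P., Kjeldgaard-Pedersen, J. and Miltersen, P. B. On the complexity of numerical analysis. *SIAM J. Comput.*, 2009.
- André, Y. Séries Gevrey de type arithmétique, I. *Ann. of Math.*, 2000.
- Bertrand, D. and Beukers, F. Équations différentielles linéaires et majorations de multiplicités. *Ann. Sci. ENS*, 1985.
- Bertrand, D., Chirskii, V. and Yebbou, J. Effective estimates for global relations on Euler-type series. *Ann. Fac. Sci. Toulouse*, 2004.
- Beukers, F. A refined version of the Siegel–Shidlovskii theorem. *Ann. of Math.*, 2006.
- Bhusal, B., Chadha, R., Sistla, A. P. and Viswanathan, M. Approximate algorithms for verifying differential privacy with Gaussian distributions. arXiv:2509.08804, 2025.
- Boetius, D., Leue, S. and Sutter, T. Solving probabilistic verification problems of neural networks using branch and bound. *ICML*, 2025. arXiv:2405.17556.
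- Bostan, A., Rivoal, T. and Salvy, B. Explicit degree bounds for right factors of linear differential operators. *Bull. London Math. Soc.*, 2021.
- Burnikel, C., Fleischer, R., Mehlhorn, K. and Schirra, S. A strong and easily computable separation bound for arithmetic expressions involving radicals. *Algorithmica*, 2000.
- Fischler, S. and Rivoal, T. Values of E-functions are not Liouville numbers. arXiv:2301.01158, 2023.
- Fresán, J. and Jossen, P. A non-hypergeometric E-function. *Ann. of Math.*, 2021.
- Hesse, W., Allender, E. and Barrington, D. A. M. Uniform constant-depth threshold circuits for division and iterated multiplication. *J. Comput. Syst. Sci.*, 2002.
- Kofnov, A., Kapla, D., Bartocci, E. and Bura, E. Exact upper and lower bounds for the output distribution of neural networks with random inputs. arXiv:2502.11672, 2025.
- Li, J., Chen, X., Fu, H. and Li, G. Probabilistic verification of neural networks via efficient probabilistic hull generation. arXiv:2604.21556, 2026.
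- Lipshitz, L. The diagonal of a D-finite power series is D-finite. *J. Algebra*, 1988.
- Marzari, L., Corsi, D., Cicalese, F. and Farinelli, A. The #DNN-verification problem: counting unsafe inputs for deep neural networks. *IJCAI*, 2023.
- Morettin, P., Passerini, A. and Sebastiani, R. A unified framework for probabilistic verification of AI systems via weighted model integration. Preprint, 2024.
- Shidlovskii, A. B. *Transcendental Numbers*. De Gruyter, 1989.
- Wang, F. and Tsiotras, P. BaB-prob: branch and bound with preactivation splitting for probabilistic verification of neural networks. arXiv:2509.25647, 2025.
- Wegschaider, K. Computer generated proofs of binomial multi-sum identities. Diploma thesis, RISC Linz, 1997.

## A. From Probabilities to E-Functions

Call a number *moderate* if it is at most $\sigma^{\kappa^{O(1)}}$. Call a rational *short* if its bit length is at most $b$ times a moderate number. A cube sum is *small* if it has moderately many terms, dimension and degree $\kappa^{O(1)}$, and short coefficients. A small cube sum has moderately many coefficients, so they have a short common denominator.

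**Lemma A.1.** *Small cube sums for $A_i$ and $Z_i$ can be computed in time $b^{O(1)}\sigma^{\kappa^{O(1)}}$.*

*Proof.* Fix a term $\mathbf 1_Qre^q$ of $\varphi_i$, and discard lower-dimensional polyhedra throughout. Process $\Gamma_i$ by depth, starting from $Q$. On the interior of a current cell, the tests at the next depth have affine conditions. Constant conditions need no split. The others cut the cell into at most $(\sigma+1)^d$ cells. Finally, split by the sign of the output. For $A_i$, keep the cells on whose interior $\Gamma_i\ge0$. For $Z_i$, keep all cells.

This gives moderately many cells, each with $O(\sigma)$ inequalities. If $D$ is the least common denominator of the constants, then a gate of depth $l$ has coefficients in $D^{-l}\mathbb Z$ of absolute value at most $(\sigma2^b)^l$. The inequalities are therefore short.

By Definition 3.2, $Q$ contains no line. For a cell $\{Cy\le a\}$, the cone $\{(y_0,y):y_0\ge0,\ Cy\le y_0a\}$ is thus pointed. It has moderately many extreme rays, with short generators by Cramer's rule. Triangulate it using these rays and intersect with $y_0=1$. This divides the cell, up to null sets, into moderately many pieces

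$$y=v_0+\sum_{l=1}^{k}\tilde s_l(v_l-v_0)+\sum_{l=1}^{d-k}t_lw_l,\qquad \tilde s\ge0,\quad\sum_l\tilde s_l\le1,\quad t\ge0.$$

The Jacobian is a short rational constant, and the $w_l$ are recession directions of $Q$.

Since $q$ is a polynomial, Definition 3.2 gives $q(y)=\tilde q(\tilde s)-\sum_l\lambda_lt_l$ with short $\lambda_l=q(0)-q(w_l)>0$. Integrate out the $t_l$ using $\int_0^\infty t^je^{-\lambda t}dt=j!/\lambda^{j+1}$. Then substitute $\tilde s_l=s_l\prod_{l'<l}(1-s_{l'})$. This maps the open cube bijectively onto the open simplex, with Jacobian $\prod_l(1-s_l)^{k-l}$. Pad with unused variables to dimension $d$. The resulting degrees are $O(\kappa^2)$ and the coefficients are short.

Linear programming, ray enumeration and a placing triangulation carry out these steps in the stated time. ∎

The next proof uses a dimension count in the style of Lipshitz (1988) and a variant of Wegschaider's (1997) device for extracting a non-zero operator.

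**Lemma A.2.** *For a small cube sum, the function $F$ in (6) satisfies the hypotheses of Theorem 5.2 with $m$ moderate and $H$ a short integer.*

*Proof.* Let $\Delta\ge1$ bound the degrees, and let $D$ be a short common denominator of the coefficients. We have $|c_k|\le RB^k$. Since $\int s^\gamma ds=\prod_i(\gamma_i+1)^{-1}$, a common denominator of $c_0,\dots,c_k$ is

$$D^{k+1}\operatorname{lcm}(1,\dots,\Delta(k+1)+1)^d\le\big(D\,4^{(\Delta+1)d}\big)^{k+1}.$$

This proves (4) with short $H$.

To construct the operator, put $h_j=r_je^{zq_j}$ and $\Theta_ih=\partial_{s_i}(s_i(1-s_i)h)$. The operators $\Theta_1,\dots,\Theta_d,\partial$ commute. For $|\alpha|+k\le M$,

$$\Theta^\alpha\partial^kh_j=P_{\alpha,k,j}(s,z)\,e^{zq_j},$$

where $P_{\alpha,k,j}$ has degree at most $\Delta+(\Delta+1)M$ in $s$ and at most $M$ in $z$.

There are at least $(M+1)^{d+1}/(d+1)!$ vectors $(P_{\alpha,k,j})_j$. They lie in a $\mathbb Q(z)$-space of dimension at most $J(\Delta+1)^d(M+1)^d$. For the moderate value $M=J(d+1)!(\Delta+1)^d$, they are linearly dependent.

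Their coefficients have common denominator $D^{M+1}$. Each application of $\Theta_i$ or $\partial$ multiplies $\|P\|$ by at most $B$ times a moderate number, so the coefficients are short. By Cramer's rule, there are operators $L_\alpha$ in $z$, not all zero, with moderate order and degree and short integer coefficients, such that

$$\sum_\alpha L_\alpha\Theta^\alpha h_j=0\qquad\text{for all }j. \tag{8}$$

Choose $\beta$ with $L_\beta\ne0$ and $|\beta|$ minimal. Put

$$\psi(s)=\prod_i\frac{1}{\beta_i!}\Big(\log\frac{s_i}{1-s_i}\Big)^{\beta_i},\qquad \vartheta_i=s_i(1-s_i)\partial_{s_i}.$$

Powers of $\log\frac{s}{1-s}$ are integrable, and their products with $s(1-s)$ tend to zero at both endpoints. Integration by parts therefore gives $\int\psi\,\Theta^\alpha h_j=(-1)^{|\alpha|}\int(\vartheta^\alpha\psi)h_j$.

We have $\vartheta^\beta\psi=1$, and $\vartheta^\alpha\psi=0$ unless $\alpha\le\beta$ coordinatewise. Multiply (8) by $\psi$, integrate, and sum over $j$. By minimality of $|\beta|$, only $\alpha=\beta$ remains. Hence $L_\beta F=0$. ∎

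## B. Proof of Theorem 5.2

Assume $F(1)\ne0$. Call a number *admissible* if it is at most $H^{m^{O(1)}}$. Let $\Lambda$ be the monic operator of minimal order $\mu\le m$ over $\mathbb Q(z)$ that annihilates $F$. Since $F$ has rational coefficients, $\Lambda$ is also minimal over $\mathbb C(z)$. Every operator annihilating $F$ is a left multiple of $\Lambda$, and so annihilates all solutions of $\Lambda$.

### B.1. Exponents

Write $L=\sum l_{a,j}z^a\partial^j$, and let $\nu$ be the least value of $a-j$ with $l_{a,j}\ne0$. The indicial polynomial of $L$ at $0$ is

$$\chi(X)=\sum_{a-j=\nu}l_{a,j}X^{\underline j}\ne0.$$

Suppose that $L$ annihilates a pure series at $0$ with exponent $\alpha$. The coefficient of $z^{\alpha+\nu}(\log z)^{\deg u_0}$ shows that $\chi(\alpha)=0$. By Cauchy's root bound, all roots of $\chi$ have admissible absolute value. The same holds for the indicial polynomial at $1$, obtained by writing $L$ in powers of $z-1$.

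For a pure solution at $\infty$, consider

$$e^{-\lambda z}Le^{\lambda z}=\sum \tilde l_{a,j}(\lambda)z^a\partial^j,\qquad \tilde l_{a,j}(X)=\sum_{i\ge j}l_{a,i}\binom ijX^{i-j}.$$

The exponent is a root of $\sum_{a-j=\nu}\tilde l_{a,j}(\lambda)X^{\underline j}$, where $\nu$ is now the largest value of $a-j$ with $\tilde l_{a,j}(\lambda)\ne0$.

Let $a^*$ be the degree of $L$. If $\tilde l_{a^*,0}(\lambda)\ne0$, this polynomial would be a non-zero constant. So $\lambda$ is a root of $\tilde l_{a^*,0}$, a non-zero integer polynomial of degree at most $m$ and height at most $H$. Cauchy's bound and Liouville's inequality show that every non-zero $|\tilde l_{a,j}(\lambda)|$ and its reciprocal are admissible. Hence $|\alpha|$ is admissible.

Fix an admissible integer $E\ge m$ that bounds the absolute values of all these roots at $0$, $1$ and $\infty$. Put $E_1=4mE$.

### B.2. A Zero Estimate

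**Lemma B.1.** *Let $P$ be an operator with coefficients in $\mathbb Q[z]$, of order at most $m$ and degree at most $N$, with $G=PF\neq0$. Let $\rho\le\mu$ be the order of the minimal operator of $G$. At each $\xi\ne0$, the image under $P$ of the solution space of $\Lambda$ has dimension $\rho$. If $w_\xi$ is the order of vanishing of its Wronskian at $\xi$, then*

$$\operatorname{ord}_0G+\sum_{\xi\ne0}w_\xi\le\rho N+E_1. \tag{9}$$

*Proof.* Let $\Lambda_G$ be the monic minimal operator of $G$. Since $\Lambda_GPF=0$, the operator $P$ maps solutions of $\Lambda$ to solutions of $\Lambda_G$.

Write $G^{(i)}=\sum_{j<\mu}C_{ij}F^{(j)}$ for $i<\rho$. The matrix $C$ over $\mathbb Q(z)$ has rank $\rho$. The same identities hold for $(Py,y)$ in place of $(G,F)$, for every solution $y$ of $\Lambda$. For each basis $y_1,\dots,y_\mu$ from Theorem 3.4, the matrix $((Py_l)^{(i)})$ is thus $C$ times an invertible Wronskian matrix. So the $Py_l$ span a full solution space of $\Lambda_G$.

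By Abel's identity, the Wronskians of all these local spaces satisfy $W'=aW$ with the same $a\in\mathbb Q(z)$. We compute the residues of $a$.

- At $\xi\ne0$, the Wronskian is holomorphic, and the residue is $w_\xi\ge0$.
- At $0$, take a basis consisting of $G$ and $\rho-1$ of the $Py_l$. The latter are pure with exponent at least $-E-m$. So $W$ is pure with exponent $\beta_0\ge\operatorname{ord}_0G-m(E+m)-m^2$. Comparing leading terms in $W'=aW$ shows that the residue is $\beta_0$.
- At $\infty$, differentiation does not increase exponents. So $W$ is pure with exponent $\beta_\infty\le\rho(N+E)$. If its exponential factor is $e^{\lambda z}$, comparing leading terms gives $a=\lambda+\beta_\infty/z+O(z^{-2})$.

The residue theorem gives $\beta_0+\sum_{\xi\ne0}w_\xi=\beta_\infty$. This implies (9), because $E\ge m$. ∎

### B.3. An Integral Basis at One

Let $S$ be the $\mu$-dimensional space of holomorphic solutions of $\Lambda$ at $1$.

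**Lemma B.2.** *There is an admissible $K_0$ such that, for every integer $K\ge K_0$, the space $S$ has a basis $y_1,\dots,y_\mu$ with*

$$y_i^{(k)}(1)\in\mathbb Z,\qquad |y_i^{(k)}(1)|\le K^{7mK}\qquad(0\le k\le K).$$

*Proof.* We first bound the degree of $\Lambda$. Apply Lemma B.1 and its proof with $P=1$ and $N=0$. Each coefficient of $\Lambda$ is, up to sign, a minor of $(y_l^{(j)})_{j\le\mu}$ divided by $W$.

The pole order of a coefficient at $\xi\ne0$ is therefore at most $w_\xi$, and $\sum w_\xi\le E_1$. At $0$ the pole order is at most $\mu$, by Fuchs's criterion. At $\infty$ the minor has exponent at most $\mu E$, while $\beta_\infty\ge\beta_0\ge-E_1$, so the pole order is at most $2E_1$. Clearing denominators gives an operator of order $\mu$ and degree at most $4E_1$.

Next we bound its coefficients. By (9), an operator $P$ of order at most $\mu$ and degree at most $4E_1$ annihilates $F$ exactly when $(PF)^{(k)}(0)=0$ for all $k\le(4m+1)E_1$. This is a linear system of admissible size with entries $k^{\underline a}c_{k-a+j}$. By (4), clearing denominators turns them into integers of admissible bit length. The system has a non-zero solution. Cramer's rule gives a non-zero integer solution $\Lambda^*$ of admissible bit length. By minimality, $\Lambda^*$ has order $\mu$ and the same solutions as $\Lambda$.

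Write $\Psi\in\{L,\Lambda^*\}$ in powers of $z-1$. Let $\|\Psi\|$ be the sum of the absolute values of its coefficients, and let $\chi_\Psi$ be its indicial polynomial at $1$. Both $\|L\|$ and $\log\|\Lambda^*\|$ are admissible. For $y=\sum_k\eta_k(z-1)^k\in S$, the equation $\Psi y=0$ gives a recurrence with integer coefficients,

$$\chi_\Psi(k)\,\eta_k=\sum_{i<k}n_{k,i}\,\eta_i,\qquad |\chi_\Psi(k)|+\sum_{i<k}|n_{k,i}|\le\|\Psi\|(k+1)^m. \tag{10}$$

The non-zero elements of $S$ have exactly $\mu$ distinct orders of vanishing $e_1<\dots<e_\mu\le E$. These are all the roots of $\chi_{\Lambda^*}$, which has degree at most $\mu$. Take the basis of $S$ whose coefficient vectors $(\eta_{e_1},\dots,\eta_{e_\mu})$ are the unit vectors.

Compute the remaining coefficients from (10), using $\Lambda^*$ for $k\le E$ and $L$ for $k>E$. The coefficients of index at most $K$ are rational. Their absolute values and a common denominator are at most

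$$U=\|\Lambda^*\|^{E+1}\|L\|^K(K+1)^{m(K+1)}.$$

Choose an admissible $K_0\ge3$ with $\|\Lambda^*\|^{E+1}\le2^{K_0}$ and $\|L\|\le K_0$. Then $U\le K^{3mK}$. After multiplying the basis by the common denominator, its derivatives are integers bounded by $K!\,U^2\le K^{7mK}$. ∎

### B.4. The Auxiliary Function

Let $\theta\ge3$ be an integer, to be fixed in Section B.5. Put

$$n=\max\big(H^{6m^2\theta^2},\,K_0,\,E_1+m\big),\qquad N=\theta n,\qquad M=\mu N-n.$$

Then $mN\le n^2$. The implied constants below do not depend on $\theta$.

Consider, with integer unknowns $x_{a,j}$,

$$P=\sum_{j<\mu}\sum_{a<N}x_{a,j}\frac{N!}{a!}z^a\partial^j,\qquad G=PF,\qquad G^{(k)}(0)=N!\sum_{a,j}x_{a,j}\binom kac_{k-a+j}.$$

The conditions $G^{(k)}(0)/N!=0$ for $k<M$ are $M$ equations in $M+n$ unknowns. After clearing denominators, their coefficients are at most $2^MH^{2(M+\mu)}\le H^{5mN}$. Siegel's lemma gives a non-zero integer solution with

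$$|x_{a,j}|\le(\mu NH^{5mN})^{M/n}\le H^{6m^2\theta^2n}\le n^n.$$

Since $P$ is non-zero and has order less than $\mu$, we have $G\ne0$. Now (9) gives $\mu N-n+w_1\le\rho N+E_1$. As $N\ge3n$, this forces $\rho=\mu$ and $w_1\le n+E_1$.

So $P$ is injective on $S$. For non-zero $y\in S$, extending $Py$ to a basis of $PS$ shows that $\operatorname{ord}_1(Py)\le w_1+\mu-1\le2n$. The linear forms

$$\ell_k(y)=(Py)^{(k)}(1),\qquad0\le k\le2n,$$

therefore span the dual of $S$.

Take the basis from Lemma B.2 with $K=3n$. By the Leibniz rule, $\ell_k(y_i)$ is an integer and

$$|\ell_k(y_i)|\le\mu N\,n^n\,N!\,(N+1)^{2n}K^{7mK}\le N!\,n^{O(mn)}. \tag{11}$$

The same forms are small at $F$. We have $\ell_k(F)=\sum_{i\ge M}G^{(i)}(0)/(i-k)!$ and $|G^{(i)}(0)|\le N!\,\mu n^nH^\mu(2H)^i$. Moreover,

$$(M-k)!\ge(\mu N-3n)!\ge\frac{(\mu N)!}{(\mu N)^{3n}}\ge N!^{\,\mu}n^{-6n},\qquad (2H)^M\le n^n.$$

Hence

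$$|\ell_k(F)|\le\frac{N!\,\mu n^nH^\mu(2H)^Me^{2H}}{(M-k)!}\le N!^{\,1-\mu}\,n^{O(n)}. \tag{12}$$

### B.5. The Determinant

Write $F=\sum_i\zeta_iy_i$ near $1$. We bound $\max_i|\zeta_i|$ from both sides.

Let $k_0=\operatorname{ord}_0F\le E$. By (4), $|c_{k_0}|\ge H^{-E-1}$ and $|F^{(k)}(1)|\le H^{k+1}e^H$. In the Taylor expansion

$$c_{k_0}=\sum_{k\ge0}\frac{(-1)^k}{k!}F^{(k_0+k)}(1),$$

the terms with $k\ge n$ contribute at most $H^{E+1}e^{2H}H^n/n!\le H^{-E-1}/2$. So $|F^{(k)}(1)|\ge H^{-E-1}/6$ for some $k\le E+n\le K$. Lemma B.2 then gives

$$\max_i|\zeta_i|\ge n^{-O(mn)}. \tag{13}$$

The form $y\mapsto y(1)$ is non-zero on $S$, because $F(1)\ne0$. Complete it to a basis of the dual using $\mu-1$ of the $\ell_k$. Evaluating these forms on $y_1,\dots,y_\mu$ gives a non-singular integer matrix, whose determinant has absolute value at least $1$. Its first row is bounded by $n^{O(mn)}$, and its other rows by (11).

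The matrix maps $\zeta$ to a vector with first entry $F(1)$ and other entries bounded by (12). Cofactors of the first row are at most $N!^{\,\mu-1}n^{O(m^2n)}$. Cofactors of the other rows, if there are any, are at most $N!^{\,\mu-2}n^{O(m^2n)}$. Cramer's rule and (13) give an absolute positive integer $c_*$ with

$$n^{-c_*m^2n}\le N!^{\,\mu-1}|F(1)|+\frac1{N!}.$$

Fix $\theta=(c_*+1)m^2$. Then $N!\ge(N/e)^N\ge n^{\theta n}\ge2n^{c_*m^2n}$, and so

$$|F(1)|\ge N!^{-\mu}\ge\exp(-mN^2).$$

Since $\theta=O(m^2)$, both $n$ and $mN^2$ are admissible. ∎

## C. Extended Theoretical Analysis

### C.1. Soundness

*Proof of Theorem 5.1.* At $p$, each minimum or maximum in $f_{\rm Sat}$ equals one of its arguments. Replace it by that argument. The remaining formula uses only field operations. By Lemma A.1, its leaves are quotients of small cube sums.

The rules for fractions give $f_{\rm Sat}(p)=X/Y$ with $Y\ne0$. Each of $X$ and $Y$ is a sum of at most $2^\kappa$ signed products of at most $\kappa$ small cube sums. By Fubini's theorem, $X$ and $Y$ are themselves small cube sums, of dimension at most $\kappa^2$.

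By Lemma A.2 and Theorem 5.2, a non-zero small cube sum has absolute value at least $\exp(-2^{b\sigma^{\kappa^{O(1)}}})$. It is at most $Re^B\le\exp(2^{b\sigma^{\kappa^{O(1)}}})$. Applying both bounds to $X$ and $Y$ proves the theorem for sufficiently large $c$. ∎

We also take $c$ large enough that $\delta\le Z_i\le1/\delta$, and that $R,B\le\tau$ for all $A_i$ and $Z_i$.

*Proof of Corollary 5.3.* If $f_{\rm Sat}(p)<0$, then $\ell\le f_{\rm Sat}(p)\le-\delta$. The bounds of MarginPV are valid by (7) and the soundness of interval arithmetic, so both of its answers are correct. ∎

### C.2. Completeness

*Proof of Lemma 5.4.* For $t\ge6\tau$ we have $B^t/t!\le(eB/t)^t\le2^{-t}$. Also $2R\,3^B\le2^{3\tau}$. Now apply (7). ∎

*Proof of Theorem 5.5.* Theorem 5.1 applies to every subformula of $f_{\rm Sat}$. In $f_{\rm Sat}(A_1/Z_1,\dots,A_v/Z_v)$, every operand therefore has absolute value at most $1/\delta$, and every divisor at least $\delta$.

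Suppose that the operands of an operation have enclosures of width at most $w\le\delta/2$. Their points have absolute value at most $2/\delta$, and at least $\delta/2$ for a divisor. The result then has width at most $10w/\delta^3\le w/\delta^4$.

At $t=(4\kappa+9)\tau$, Lemma 5.4 gives initial widths at most $\delta^{4\kappa+6}$. The formula has depth at most $\kappa+1$, so all widths remain at most $\delta^2$. If $f_{\rm Sat}(p)\ge0$, then $\ell>-\delta$. Otherwise $f_{\rm Sat}(p)\le-\delta$, and $u<0$. In both cases MarginPV stops.

For $k<t$, the polynomials $r_jq_j^k$ have $\tau^{O(\kappa)}$ monomials, with coefficients of bit length $\tau^{O(1)}$. This gives the bound on bit operations. ∎

### C.3. Complexity

*Proof of Theorem 5.6.* It suffices to execute the single iteration $t=(4\kappa+9)\tau$. For a term of a cube sum, write $r=\sum_\gamma r_\gamma s^\gamma$ and $q=\sum_{l=1}^{h}q_ls^{\alpha_l}$, where $h$ is moderate. The multinomial theorem gives

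$$\sum_{k<t}\frac1{k!}\int rq^k=\sum_\gamma\ \sum_{k_1+\dots+k_h<t}r_\gamma\prod_l\frac{q_l^{k_l}}{k_l!}\prod_{i=1}^d\Big(1+\gamma_i+\sum_lk_l\alpha_{l,i}\Big)^{-1}.$$

A summation index has $b\sigma^{\kappa^{O(1)}}$ bits, and each summand is a product of at most $t+d$ short rationals. The error bound in (7) and $\delta$ are also products of $O(t)$ short rationals. List all these factors in a padded string of length $2^{b\sigma^{\kappa^{O(1)}}}$. By Lemma A.1, each bit of this string is computable from its position in time $b^{O(1)}\sigma^{\kappa^{O(1)}}$.

The answer is obtained from the string in $O(\kappa)$ stages: iterated multiplication, iterated addition of unreduced fractions, and the operations and comparisons of interval arithmetic. All intermediate strings have length $2^{b\sigma^{\kappa^{O(1)}}}$. Iterated addition and multiplication of integers are in DLOGTIME-uniform $\mathrm{TC}^0$ (Hesse et al., 2002), and therefore so is each stage. In particular, each stage runs in logarithmic space. Recomputing bits on demand gives the stated space bound.

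For fixed $\kappa$, the stages form one DLOGTIME-uniform threshold circuit of constant depth. It is applied to an exponentially long string whose bits are computable in polynomial time. The gates of each layer can be evaluated in PP with an oracle for the preceding layers, as in Allender et al. (2009). The problem therefore lies in the counting hierarchy. ∎
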